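# A Short Proof of the Two-Contact Condition for Constrained Least-Squares Fitting of Circles, Cylinders, and Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakarji and Srinivasan showed that a constrained least-squares circle, cylinder, or sphere, whether inscribing or circumscribing, contacts at least two of the finitely many input points. This paper derives that condition from the triangle inequality in a single short argument, with no preliminary lemma, geometric construction, or calculus. The argument covers local as well as global optima. It assumes only that the input points do not all coincide or, for cylinders, do not all lie on one line. For cylinders it gives two contacts on different generators. A second argument shows that the number two cannot be raised in any of the six problems. It proves that, for sufficiently small deformations, the fits in the original examples are the unique global optima.

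## 1. Introduction

A datum is an ideal reference derived from an imperfect manufactured surface. When that surface is known through measured points, the datum is obtained by fitting. Constrained least-squares fitting minimizes the sum of the squared distances to the points while keeping all of them on one side of the fit. Shakarji and Srinivasan studied this criterion numerically for circles, cylinders, and spheres [1]. They then proved that an optimal fit contacts at least two input points ([2], with a journal version in [3]), and went on to develop algorithms for circles and spheres [4]. A similar incidence property is known for a different problem: Brimberg, Juel, and Schöbel [5] found an optimal circle through two input points when a weighted sum of unsquared distances is minimized without constraints.

The proof in [2] has two stages. Concentric circles are used to obtain a first contact. Circles tangent at that contact are then grown or shrunk until a second contact occurs. Distances are compared by means of an auxiliary tangent circle, with separate constructions for the inscribing and circumscribing problems. Sharpness is supported by three Hessian calculations, one of them done by software, and the passage from local to global optimality is asserted from the simplicity of the examples.

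The proof given here keeps the co-tangential motion of [2] and removes the rest of this apparatus. Once the origin is placed on the fit, the signed distance of a point $p$ becomes $|p-x|-|x|$, where $x$ is the center. This expression is monotone as $x$ moves along a ray from the origin, a classical fact that underlies Busemann functions [6]. The same monotonicity rules out zero contacts and one contact, on either side of the fit. The first stage is therefore unnecessary, and the motion need not be followed to a second contact. The proof also settles the case, not excluded in [2], in which the motion changes none of the distances.

The reduction of cylinders to circles by projection and the examples used for sharpness are also taken from [2], but no result of that paper is assumed. The comparison above is with the text of [2]; only the abstracts of [3, 4] were consulted. No other proof of the theorem is known to the author.

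Section 2 formulates the problems. Section 3 proves the two-contact condition and then its sharpness. Section 4 closes with some consequences of the proof.

## 2. Fitting Circles, Cylinders, and Spheres

Let $p_1,\dots,p_n$ be the input points, with repetitions allowed. A *fit* is a circle in the plane, or a sphere or infinite circular cylinder in space, with radius $r>0$. Let $r_i$ be the distance from $p_i$ to its center or axis, and let $h_i=r_i-r$ be the signed distance from $p_i$ to the fit. The fit *contacts* $p_i$ if $h_i=0$. The problem is to minimize

$$F=\sum_{i=1}^n h_i^2 \tag{1}$$

subject to one of the constraints

$$h_i\ge 0 \ \text{ for all } i \quad \text{(inscribing)}, \tag{2}$$

$$h_i\le 0 \ \text{ for all } i \quad \text{(circumscribing)}. \tag{3}$$

A fit satisfying the chosen constraint is *feasible*. A feasible fit is *optimal* if it minimizes $F$ among all feasible fits of its shape. It is *locally optimal* if it does so among those with nearby radius and nearby center or axis.

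Table 1 lists the six problems under their designations in [2]. The last column gives the hypothesis used in this paper, and it cannot simply be dropped. A single point lies on a circle or sphere with $F=0$, and collinear points lie on a single generator of a cylinder with $F=0$.

**Table 1.** The six problems and their contact conditions.

| Shape | Inscribing | Circumscribing | Minimum number of contacts | Hypothesis on the input |
|---|---|---|---|---|
| Circle | CL₂IC | CL₂CC | 2 | not all points equal |
| Sphere | CL₂ISp | CL₂CSp | 2 | not all points equal |
| Cylinder | CL₂ICy | CL₂CCy | 2, on different generators | not all points collinear |

## 3. Optimality Conditions

Section 3.1 is the complete proof of the main theorem of [2], stated there as Theorems 1a–3b. Section 3.2 is independent of it and shows that the bound is attained.

### 3.1 Two points of contact

**Theorem 1:** *If the input points are not all equal, then every locally optimal circle or sphere, inscribing or circumscribing, contacts at least two distinct input points.*

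**Proof:** Suppose not, and let $c$ be the center. Put the origin at the contact point, or anywhere on the fit if there is none, and consider only fits through the origin. Input points at the origin contribute nothing to $F$, so discard them; at least one point remains. The fit with center $x$ has

$$h_i(x)=|p_i-x|-|x|.$$

The numbers $h_i(c)$ are all positive or all negative, so every $x$ near $c$ is feasible.

For $0<s<t$, the triangle inequality $|p_i-tc|\le|p_i-sc|+(t-s)|c|$ reads

$$h_i(tc)\le h_i(sc), \tag{4}$$

with equality only if $p_i$ lies on the ray from $sc$ through the origin. Replace $c$ by $(1+\varepsilon)c$ if the $h_i$ are positive, and by $(1-\varepsilon)c$ if they are negative, with $\varepsilon>0$ small. By Eq. (4), no $|h_i|$ increases, so by optimality none decreases. Hence every $p_i$ lies on the ray from $c$ through the origin, which gives $|h_i(c)|=|p_i|$.

But if $x$ is off the line through $0$ and $c$, the strict triangle inequality for $0,p_i,x$ gives $|h_i(x)|<|p_i|$ for every $i$. Taking such an $x$ near $c$ lowers $F$, a contradiction. ■

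Cylinders follow by looking along the axis.

**Theorem 2:** *Every locally optimal cylinder, inscribing or circumscribing, contacts two input points on different generators, unless all the input points lie on one line parallel to its axis.*

**Proof:** Project onto a plane perpendicular to the axis. Cylinders with this axis direction correspond to circles in the plane, with the same $h_i$. The cross-section is therefore a locally optimal circle for the projected points. Unless these all coincide, Theorem 1 gives two distinct contacts, which come from different generators. ■

### 3.2 Cases with only two points of contact

Let $S_0$ be the unit circle or unit sphere centered at the origin, or the unit cylinder about the vertical $z$-axis. Writing $e_j$ for the coordinate unit vectors, choose the following *base points* on $S_0$, grouped in opposite pairs:

- circle ($n=4$): $\pm e_1,\ \pm e_2$;
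- sphere ($n=6$): $\pm e_1,\ \pm e_2,\ \pm e_3$;
- cylinder ($n=12$): $(\pm e_1,z)$ and $(\pm e_2,z)$ for $z=-1,0,1$.

Keep the pair $\pm e_1$ fixed (at height $z=0$ for the cylinder). In every other pair, replace $\pm e_j$ by $\pm(1+\Delta)e_j$, where $\Delta\ne0$. Up to the naming of coordinates, the resulting inputs are those of [2, Section 5.3]. The fit $S_0$ contacts only the fixed pair, and $F(S_0)=(n-2)\Delta^2$.

**Theorem 3:** *For each of these three inputs and all sufficiently small $|\Delta|$, the fit $S_0$ is the unique optimal inscribing fit if $\Delta>0$, and the unique optimal circumscribing fit if $\Delta<0$.*

**Proof:** The fit $S_0$ is feasible. Let $S$ be any feasible fit with $F(S)\le(n-2)\Delta^2$. It must be shown that $S=S_0$.

First, all such $S$ approach $S_0$ uniformly as $\Delta\to0$. To see this, take any sequence of them with $\Delta\to0$. Their distances from the base points tend to zero. The radii are bounded, since otherwise a subsequence would flatten to a line (for circles) or a plane containing all the base points, and there is none. Every subsequence thus has a further subsequence whose centers or axes converge, and the limit is equidistant from the base points.

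Such a center is the origin. Such an axis is vertical, because the squared distance to it along a vertical line of base points is a polynomial of degree at most two that takes one value three times, and so is constant. It is then the $z$-axis, by the case of the circle. The radii consequently tend to 1.

For small $|\Delta|$, the axis of a cylinder $S$ can now be written as $\{(b+zv,z):z\in\mathbb R\}$ with $b,v\in\mathbb R^2$. The squared distance from a point $(y,z)$ to this axis is

$$|w|^2-\frac{(w\cdot v)^2}{1+|v|^2},\qquad w=y-b-zv.$$

For a circle or sphere, let $b$ be the center and set $v=0$ and $z=0$, so that the same formula applies. Put $\eta^2=|b|^2+|v|^2$. The two points $y=\pm ae_j$ of a pair, where $a=1$ or $a=1+\Delta$, have signed distances

$$h_\pm=a-r\mp e_j\cdot(b+zv)+O(\eta^2), \tag{5}$$

with constants independent of $\Delta$ for $|\Delta|\le\frac12$. For each pair let $m=(h_++h_-)/2$ and $d=(h_--h_+)/2$. Then $F(S)=2\sum(m^2+d^2)$, summed over the pairs.

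The sum of $(e_j\cdot(b+zv))^2$ over the pairs is $|b|^2$ for the circle and sphere, and $3|b|^2+2|v|^2$ for the cylinder. Hence Eq. (5) gives

$$\sum d^2\ge\eta^2-O(\eta^3).$$

Let $m_0$ be the value of $m$ for the fixed pair. Feasibility gives $\Delta\, m_0\ge0$. Each of the other $(n-2)/2$ pairs has $m=\Delta+m_0+O(\eta^2)$ by Eq. (5), and so

$$m^2\ge2\Delta\, m-\Delta^2\ge\Delta^2-O(|\Delta|\,\eta^2).$$

Adding these estimates yields

$$F(S)\ge(n-2)\Delta^2+2m_0^2+2\eta^2\bigl(1-O(|\Delta|+\eta)\bigr).$$

Since $\eta\to0$ uniformly as $\Delta\to0$, the last factor is positive for small $|\Delta|$. The assumption on $F(S)$ then forces $\eta=0$ and $m_0=0$. When $\eta=0$ one has $m_0=1-r$, so $r=1$ and $S=S_0$. ■

## 4. Summary and Concluding Remarks

Under the hypotheses in Table 1, the minimum number of contacts is exactly two in all six problems. The lower bound needs only the triangle inequality and its equality case. One estimate on opposite pairs of points shows that the bound is attained. Theorems 1 and 2 are necessary conditions and do not assert that an optimum exists. Three distinct collinear points, for instance, have no optimal circle.

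The proof of Theorem 1 compares distances one point at a time and never uses the squares in Eq. (1). Theorems 1 and 2 therefore hold for any objective $\sum_i\varphi_i(|h_i|)$ with strictly increasing functions $\varphi_i$. This includes positively weighted least squares and the constrained $L_1$ criterion. The same proof of Theorem 1 applies to spheres in every dimension at least two. The proof of Theorem 2 never tilts the axis, so it also covers secondary datums whose direction is prescribed.

Finiteness of the input is used to ensure that every nearby fit through the origin remains feasible. The fitting of continuous point sets, raised as an open problem in [2], is not addressed here.
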